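# Critical width of inhibition in balanced integrate-and-fire networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially extended spiking networks form patterns when inhibition projects far enough relative to excitation. We locate this transition as the number $K$ of inputs per neuron grows, in the linearized diffusion approximation of balanced leaky integrate-and-fire networks on the plane, with Gaussian connection profiles and instantaneous synapses. The critical ratio of inhibitory to excitatory width converges to an explicit limit that never exceeds one. If the two populations share an operating point and self-inhibition exceeds self-excitation, the ratio is $1+(c+o(1))/\log K$ with an explicit constant $c$. This constant can be negative, and it falls below its neural field value only if the neurons resonate. The proofs rest on a sharp phase bound: in linear response to a modulated mean input, the firing rate leads the free membrane potential at every frequency.

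---

Networks in which strong excitation is balanced by strong inhibition reproduce the irregular firing of cortical neurons [1]. When connection probability decays with distance, the uniform balanced state can lose stability. A rate approximation predicts that, at strong coupling, stability requires inhibition to be no broader than excitation [2].

Rate approximations can misplace this transition. Pyle and Rosenbaum [3] found traveling patterns in a spiking network whose neural field model was stable, and attributed the discrepancy to the resonance of spiking neurons. They derived an eigenvalue equation that accounts for the patterns. Solving it numerically at 500 inputs of each type, they found a Turing–Hopf bifurcation when inhibition is about twice as broad as excitation. What sets this factor? Does it survive as neurons receive more inputs, and can resonance push it below one?

This letter answers these questions for the eigenvalue equation of Ref. [3] in the balanced limit. We keep the exact susceptibilities and the feedback through the input variance. Proofs are in the Supplementary Notes.

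## Results

We measure time in units of the membrane time constant and voltage from rest. Under the diffusion approximation, a neuron obeys $V'=-V+\mu+\sqrt v\,\xi(t)$ with unit white noise $\xi$. It is reset from $V_{th}$ to $V_{re}<V_{th}$ with no refractory period. Its stationary rate is $\phi(\mu,v)$, and its susceptibilities to $\mu$ and $v$ are $\widehat A(\lambda)$ and $\widehat B(\lambda)$.

Each neuron receives of order $K$ inputs with weights of order $1/\sqrt K$. As in Ref. [3], all noise is generated by the network. Uniform excitatory (e) and inhibitory (i) rates $\vec r$ produce

$$
\vec\mu=\sqrt K\,(W\vec r+\vec f),\qquad \vec v=U\vec r,\qquad
W=\begin{bmatrix}w_{ee}&-w_{ei}\\ w_{ie}&-w_{ii}\end{bmatrix},
$$

where all $w_{ab}$, $u_{ab}$ and $f_a$ are positive and independent of $K$. Throughout, we assume the usual balance condition [1,2],

$$
f_e/f_i>w_{ei}/w_{ii}>w_{ee}/w_{ie}. \tag{1}
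$$

It gives $D=\det W>0$ and a uniform fixed point whose rates converge to $\vec r=-W^{-1}\vec f>0$. Below, a superscript $K$ marks values at this fixed point, and unmarked symbols denote their limits.

Projections from population $b$ are Gaussian with width $\sigma_b$. The eigenvalues of Fourier mode $\mathbf n$ solve [3]

$$
\det\Big[\big(\sqrt K\,\widehat A^K(\lambda)W+\widehat B^K(\lambda)U\big)\operatorname{diag}(g_e,g_i)-Id\Big]=0, \tag{2}
$$

where $g_b=\exp(-2\pi^2\sigma_b^2|\mathbf n|^2)$ and the susceptibility matrices are diagonal. We call a mode *unstable* if Eq. (2) has a solution with $\operatorname{Re}\lambda\ge0$, and *stable* otherwise. The critical width ratio is

$$
\rho_c(K)=\inf\{\rho=\sigma_i/\sigma_e:\ \text{some }\mathbf n\in\mathbb R^2\text{ is unstable}\}.
$$

Stability on the plane implies stability on every torus. Conversely, an eigenvalue with positive real part persists on all sufficiently large tori.

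As $\mathbf n$ varies, the effective coupling $\sqrt K g_b$ sweeps from $\sqrt K$ down to zero. A spatial network therefore probes its neurons at all frequencies, and we first need a bound that holds at all of them.

**Theorem 1.** *For all $\mu$, $v>0$ and $V_{re}<V_{th}$,*

$$
\operatorname{Im}\big[(1+\lambda)\widehat A(\lambda)\big]>0\quad\text{when }\operatorname{Re}\lambda\ge0,\ \operatorname{Im}\lambda>0.
$$

*In particular, for $\omega>0$,*

$$
-\arctan\omega<\arg\widehat A(i\omega)<\pi-\arctan\omega. \tag{3}
$$

*At each $\omega$, both bounds are approached by suitable $\mu$ and $v$.*

A membrane with no threshold responds with phase $-\arctan\omega$. So the firing rate always leads the free membrane potential, by less than half a cycle.

To state the limit of $\rho_c$, set

$$
\alpha_a=r_a\sqrt{2/v_a},\qquad \beta_a=\alpha_aw_{aa},\qquad \delta=\alpha_e\alpha_iD.
$$

Let $p=u_{ei}r_i/v_e$ and $q=u_{ie}r_e/v_i$ be the fractions of each population's input variance supplied by the other population. Define

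$$
H(x,y)=h+\beta_ix-\beta_ey+\sqrt{2\delta(xy+qx+py)},\qquad
h=\frac{q\alpha_ef_e}{r_e}+\frac{p\alpha_if_i}{r_i},
$$

and let $\rho_0$ be the infimum of those $\rho>0$ for which $H\big(x,(1+x)^{\rho^2}-1\big)<0$ at some $x>0$.

**Theorem 2.** *Assume Eq. (1).*

*(a) The uniform mode $\mathbf n=0$ is stable for all large $K$.*

*(b) As $K\to\infty$, $\rho_c(K)\to\rho_0\in(0,1]$. Moreover, $\rho_0=1$ if and only if*

$$
\beta_e\le\beta_i+\sqrt{2\delta}. \tag{4}
$$

*(c) For fixed $\sigma_i>\sigma_e$, the number of unstable modes $\mathbf n\in\mathbb Z^2$ of the unit torus is $(1+o(1))\log K/(4\pi\sigma_e^2)$.*

Part (a) has no counterpart of the condition $w_{ee}<w_{ii}$ needed in the rate model [2]. Feedback through the variance removes it, so any instability at large $K$ is spatial. The limit in part (b) does not depend on the threshold or the reset.

The weights and drives of Ref. [3] give $\beta_e/\beta_i\approx0.2$. If that network is scaled toward the balanced limit, its critical ratio therefore tends to one.

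We next ask how the limit is approached. The deciding modes have $g_e$ and $g_i$ of order $1/\sqrt K$, and for them Eq. (2) reduces to

$$
\big(X-w_{ee}\widehat A_e(\lambda)\big)\big(Y+w_{ii}\widehat A_i(\lambda)\big)+w_{ei}w_{ie}\widehat A_e(\lambda)\widehat A_i(\lambda)=0. \tag{5}
$$

Let $\kappa_-$ be the infimum of $Y/X$ over solutions with $X,Y>0$ and $\operatorname{Re}\lambda\ge0$. Define $\kappa_+$ in the same way with $\operatorname{Re}\lambda>0$.

**Theorem 3.** *Assume Eq. (1) and strict inequality in Eq. (4). Then $0<\kappa_-\le\kappa_+<\infty$, and*

$$
\log\kappa_--o(1)\le(\rho_c(K)-1)\log K\le\log\kappa_++o(1).
$$

The two constants can differ only if a root of Eq. (5) touches the imaginary axis without crossing it. We have not excluded this in general. When the populations share an operating point, the constants agree and have a closed form.

**Theorem 4.** *Assume Eq. (1), $r_e=r_i$, $v_e=v_i$ and $w_{ee}<w_{ii}$. Let $\Phi=\sup_{\omega>0}|\arg\widehat A(i\omega)|$ for the common susceptibility. Then $\pi/4\le\Phi<\pi$ and*

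$$
\rho_c(K)=1+\frac{\log\kappa+o(1)}{\log K},\qquad
\sqrt\kappa=\frac{\sqrt D\cos\Phi+\sqrt{D\cos^2\Phi+w_{ee}w_{ii}}}{w_{ee}}. \tag{6}
$$

*(a) The onset is of Turing–Hopf type. There is $\epsilon>0$ such that, for large $K$ and $\rho\le\rho_c+\epsilon/\log K$, every eigenvalue with $\operatorname{Re}\lambda\ge0$ has $\operatorname{Im}\lambda\ne0$ and $\mathbf n\neq0$.*

*(b) The neural field $\tau\,\partial_t\vec r=-\vec r+\phi(\vec\mu,\vec v)$ obeys Eq. (6) with $\Phi=\pi/2$, that is, with $\kappa=w_{ii}/w_{ee}$. The spiking network has a smaller $\kappa$ if and only if $\arg\widehat A(i\omega)>\pi/2$ for some $\omega>0$. It has a strictly larger $\kappa$ if the gain $|\widehat A(i\omega)|$ is nonincreasing on $\omega>0$.*

*(c) Some networks satisfying these assumptions have $\kappa<1$, and hence $\rho_c(K)<1$ for all large $K$.*

The single-neuron dynamics thus enter Eq. (6) through one angle. Without a resonance, meaning a range of frequencies over which the gain rises, the spiking network is more stable than its neural field. With a strong resonance, it can be unstable even when inhibition is narrower than excitation.

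## Discussion

The closest earlier results are the rate-model conditions $\sigma_i\le\sigma_e$ and $w_{ee}<w_{ii}$ of Rosenbaum and Doiron [2], and the numerical solution of Eq. (2) in Ref. [3], which builds on the analysis of homogeneous networks by Ledoux and Brunel [4]. Kriener et al. [5] obtained conditions for stationary patterns from a static linearization. Senk et al. [6] obtained conditions for delay-induced waves by mapping the spiking model to a neural field. Theorems 2–4 require no such reduction, and Theorem 4 identifies the sign of the neural field's error.

The susceptibility formulas and their high-frequency limits are classical [7–9]. For a single population with fixed noise, Cáceres, Cañizo and Ramos-Lora [10] proved a spectral stability criterion, and recent work proves relaxation to equilibrium in the inhibitory case [11,12]. At the linear level, stability under arbitrarily strong inhibition amounts to $\widehat A$ avoiding the negative real axis, so we do not claim that consequence of Theorem 1 as new. The exact phase range in Eq. (3) appears to be new, and Theorem 4(b) depends on its lower end. Its proof uses the nesting of osculating circles discovered by Tait and Kneser [13].

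Our results concern the spectrum of Eq. (2). They do not address nonlinear stability or the convergence of finite networks, and Eq. (2) neglects quenched variation of in-degrees. When Eq. (4) fails, the limit $\rho_0$ is set by eigenvalues of order $K$, at which synaptic kinetics and the discreteness of inputs would matter. Finally, convergence in $1/\log K$ is slow, so Eq. (6) should not be read as a numerical prediction at $K=500$.

## Supplementary Note S.1: The phase bound

Put $s_1=(V_{re}-\mu)\sqrt{2/v}$ and $s_2=(V_{th}-\mu)\sqrt{2/v}$. For $\operatorname{Re}\lambda>-1$, define

$$
M(\lambda)=\int_0^\infty t^{\lambda-1}\big(e^{s_2t}-e^{s_1t}\big)e^{-t^2/2}\,dt .
$$

The known formulas [7–9], with the parabolic cylinder functions written as integrals, are $r=\phi(\mu,v)=1/M(0)$ and

$$
\widehat A(\lambda)=\frac{\alpha\,M(\lambda+1)}{(\lambda+1)M(\lambda)},\qquad
\widehat B(\lambda)=\frac rv\,\frac{M(\lambda+2)}{(\lambda+2)M(\lambda)},\qquad \alpha=r\sqrt{2/v}.
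$$

Fix $\operatorname{Re}\lambda\ge0$, let $\nu=\lambda+1$, and set $u(s)=\int_0^\infty t^{\nu-1}e^{st-t^2/2}dt$. Then $u''=su'+\nu u$, and $u^{(j)}(s)\sim\Gamma(\nu+j)|s|^{-\nu-j}$ as $s\to-\infty$. Writing $[\,\cdot\,]$ for the increment from $s_1$ to $s_2$, we have

$$
M(\lambda)=\int_{s_1}^{s_2}u\,ds,\quad \lambda M(\lambda)=[u'-su],\quad M(\lambda+1)=[u],\quad M(\lambda+2)=[u']. \tag{S1}
$$

**Bounds on the logarithmic derivative.** The differential equation gives

$$
\begin{aligned}
\big(e^{-s^2/2}u'\bar u\big)'&=e^{-s^2/2}\big(|u'|^2+\nu|u|^2\big),\\
\big(e^{-s^2/2}(u'-su)\bar u\big)'&=e^{-s^2/2}\big(|u'-su|^2+\lambda|u|^2\big).
\end{aligned}
$$

Integrating from $-\infty$ shows that $u$ never vanishes and that $m=u'/u=P+i\Omega$ satisfies $P>\max(0,s)$. It also shows that $\Omega>0$ when $\operatorname{Im}\lambda>0$.

From the Riccati equation $m'=\nu+sm-m^2$, the function $E=2m'-1$ satisfies $E'=s-(2m-s)E$. Hence

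$$
\tfrac12\big(|E|^2\big)'=s\operatorname{Re}E-(2P-s)|E|^2 .
$$

Since $2P-s>|s|$, this is negative whenever $|E|\ge1$. If $|E(s_0)|\ge1$, then $|E|$ would exceed one and be decreasing on $(-\infty,s_0)$. That contradicts $m'\sim\nu/s^2$ at $-\infty$. Therefore $|E|<1$ everywhere, so

$$
0<P'<1,\qquad |m'|<1. \tag{S2}
$$

**Two monotone quantities.** Now let $\omega=\operatorname{Im}\lambda>0$ and $\ell=\Omega'/\Omega$. The Riccati equation gives

$$
P'=\operatorname{Re}\nu+sP-P^2+\Omega^2,\qquad \ell=\frac\omega\Omega+s-2P,\qquad \ell'=1-2P'-\frac{\omega}{\Omega}\ell .
$$

By Eq. (S2),

$$
\begin{aligned}
(P+\ell)'&=1-P'+\omega P/\Omega>0&&\text{wherever }\ell=-P,\\
(P-\ell)'&=2(P'+P^2)+\operatorname{Re}\lambda+\Omega^2>0&&\text{wherever }\ell=P .
\end{aligned}
$$

In the second line we used $\omega/\Omega=3P-s$.

As $s\to-\infty$, $P\sim\operatorname{Re}\nu/|s|$ and $\ell\sim1/|s|$. If $\operatorname{Re}\lambda>0$, both $P\pm\ell$ are thus positive near $-\infty$, and neither can have a first zero. If $\operatorname{Re}\lambda=0$, they are nonnegative by continuity in $\lambda$, and a zero would be a minimum with positive derivative. In either case $|\ell|<P$.

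Write $u=Se^{i\psi}$, so that $S'/S=P$ and $\psi'=\Omega$, and let $R=S/\Omega$. We have shown that $S$, $\psi$, $R$ and $S^2/R$ are strictly increasing. For a plane curve $Z(s)$ with velocity $u$, the last two are the radius of curvature and the centripetal acceleration.

**The chord inequality.** The center of curvature $c=Z+iRe^{i\psi}$ satisfies $c'=iR'e^{i\psi}$. Hence $|[c]|<[R]$, which is the Tait–Kneser inequality.

Let subscripts denote values at $s_1$ and $s_2$, and put $\chi=1-\cos[\psi]$. Substituting $Z=c-iRe^{i\psi}$ gives

$$
\operatorname{Im}\big([u]\overline{[Z]}\big)=N+\operatorname{Im}\big([u]\overline{[c]}\big),\qquad N=[S][R]+(S_2R_1+S_1R_2)\chi>0 .
$$

Since $|[u]|^2=[S]^2+2S_1S_2\chi>0$,

$$
N^2-|[u]|^2[R]^2=(S_2R_1+S_1R_2)^2\chi^2+2\chi[R]\big(S_2^2R_1-S_1^2R_2\big)\ge0 .
$$

Thus $N>|[u]|\,|[c]|$, and $\operatorname{Im}\big([u]\overline{[Z]}\big)>0$. By Eq. (S1), this says that $\operatorname{Im}\big(M(\lambda+1)\overline{M(\lambda)}\big)>0$, which is the inequality in Theorem 1.

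For real $\lambda\ge0$, $M(\lambda)$ is positive. By conjugate symmetry, $M$ has no zeros in $\operatorname{Re}\lambda\ge0$. Both susceptibilities are therefore analytic there, and

$$
\widehat A(\lambda)\notin(-\infty,0]. \tag{S3}
$$

**Sharpness.** Take $s_2=-L$ and $s_1=-Le^{T}$, and let $L\to\infty$. Dominated convergence gives $L^\lambda M(\lambda)\to\Gamma(\lambda)(1-e^{-\lambda T})$. For $\omega T\notin2\pi\mathbb Z$, it follows that

$$
L\,\frac{M(1+i\omega)}{M(i\omega)}\to i\omega\,\frac{1-e^{-(1+i\omega)T}}{1-e^{-i\omega T}} .
$$

The argument of the right side tends to $0$ as $\omega T\downarrow2\pi$, and to $\pi$ as $\omega T\uparrow2\pi$. This completes the proof of Theorem 1. ∎

**High frequencies.** We also need the classical asymptotics uniformly in the half-plane. We have $(2m-s)^2=s^2+4\nu-4m'$ and $\operatorname{Re}(2m-s)>0$, so Eq. (S2) gives $m=\sqrt\lambda+O(1)$ for bounded $s$. Hence $u(s_1)/u(s_2)$ is exponentially small in $|\lambda|^{1/2}$, and Eq. (S1) yields

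$$
\widehat A=\frac{\alpha}{\sqrt\lambda}\big(1+O(|\lambda|^{-1/2})\big),\qquad \widehat B=\frac rv+O(|\lambda|^{-1/2}). \tag{S4}
$$

These estimates hold as $|\lambda|\to\infty$ in $\operatorname{Re}\lambda\ge0$, uniformly over compact sets of operating points.

## Supplementary Note S.2: Limits of unstable modes

Write $J=\sqrt K$. The fixed point solves $\phi(\vec\mu,U\vec r)=\vec r$ with $\vec r=W^{-1}(\vec\mu/J-\vec f)$. As a function of $\mu$, $\phi$ increases from $0$ to $\infty$ with positive derivative. There is thus a unique solution at $1/J=0$, and the implicit function theorem continues it to large $J$.

Label modes by $x=1/g_e-1$ and $y=1/g_i-1$, so that $1+y=(1+x)^{\rho^2}$. With $C=Id-\widehat B^KU$, Eq. (2) becomes $\mathcal D=0$, where

$$
\begin{aligned}
\mathcal D={}&\big(x+C_{ee}-Jw_{ee}\widehat A^K_e\big)\big(y+C_{ii}+Jw_{ii}\widehat A^K_i\big)\\
&+\big(Jw_{ei}\widehat A^K_e+C_{ei}\big)\big(Jw_{ie}\widehat A^K_i-C_{ie}\big).
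\end{aligned} \tag{S5}
$$

By Eq. (S4), $C$ is bounded uniformly in large $K$ and $\operatorname{Re}\lambda\ge0$. Since $\vec v^K=U\vec r^K$,

$$
C=\begin{bmatrix}p^K&-p^Kr_e^K/r_i^K\\ -q^Kr_i^K/r_e^K&q^K\end{bmatrix}+O(|\lambda|^{-1/2}).
$$

Suppose that $x$, $y$ and $z=J/\sqrt\lambda$ stay bounded as $K\to\infty$. The last error is then $o(|z|)$. Expanding Eq. (S5) and using $w_{ai}r_i-w_{ae}r_e=f_a$ gives

$$
\mathcal D=(xy+q^Kx+p^Ky)+\big(h+\beta_ix-\beta_ey+o(1)\big)z+\delta z^2. \tag{S6}
$$

The half-plane $\operatorname{Re}\lambda\ge0$ corresponds to the sector $|\arg z|\le\pi/4$. We use the following *sector test* for a real quadratic $c_0+c_1z+c_2z^2$ with $c_0\ge0$ and $c_2>0$. A nonzero root in the sector forces $c_1+\sqrt{2c_0c_2}\le0$, and strict inequality gives a root in its interior. This holds because nonreal roots satisfy $\cos\arg z=-c_1/(2\sqrt{c_0c_2})$, while nonzero real roots have the sign of $-c_1$.

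Let $\kappa_\infty$ be the unique positive solution of $\kappa\beta_e-\beta_i=\sqrt{2\delta\kappa}$. Strict inequality in Eq. (4) is equivalent to $\kappa_\infty>1$.

**Lemma.** *Take a sequence $K\to\infty$ with bounded width ratios, and modes $(x,y)$ having eigenvalues with $\operatorname{Re}\lambda\ge0$. Along a subsequence, one of the following holds.*

*(A) $(x,y)$ converges to a finite point at which $H\le0$.*

*(B) $x\to\infty$, $x=O(J)$, and $y/x$ has a limit in $[\kappa_\infty,\infty]$.*

*(C) $(x/J,y/J,\lambda)$ converges to a solution of Eq. (5) with $X,Y>0$.*

*Proof.* Put $t=J|1+\lambda|^{-1/2}\le J$. We pass to subsequences as needed.

Suppose first that $t$ is bounded, so that $z$ is bounded. In Eq. (S5), the second product is bounded, and the factor containing $y$ has real part at least $q-o(1)$. Hence $x$ is bounded. So is $y$, because $\rho$ is bounded, and Eq. (S6) applies.

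If $z\to0$, Eq. (S6) forces $x,y\to0$. Dividing it by $z$ then gives

$$
(xy+q^Kx+p^Ky)/z\to-h<0 .
$$

This is impossible, since the numerator is nonnegative and $\operatorname{Re}z>0$. So $z$ has a nonzero limit, and the sector test gives (A).

Suppose instead that $t\to\infty$. Let $A_a$ be the limit of $|1+\lambda|^{1/2}\widehat A_a^K(\lambda)$. If $\lambda$ converges, then $A_a\notin(-\infty,0]$ by Eq. (S3). If $|\lambda|\to\infty$, the same holds because Eq. (S4) gives $A_a=\alpha_ae^{i\theta}$ with a common $|\theta|\le\pi/4$. Dividing Eq. (S5) by $t^2$,

$$
\Big(\frac xt-w_{ee}A_e+o(1)\Big)\Big(\frac yt+w_{ii}A_i+o(1)\Big)=-w_{ei}w_{ie}A_eA_i+o(1). \tag{S7}
$$

The second factor is bounded away from zero, since $y\ge0$ and $A_i\notin(-\infty,0]$. Therefore $x/t\to\xi<\infty$, and $x=O(J)$.

Let $y/t\to\eta\in[0,\infty]$. If $\eta=0$, Eq. (S7) gives $w_{ii}\xi+DA_e=0$, which contradicts $A_e\notin(-\infty,0]$. So $\eta>0$. Hence $y\to\infty$, and also $x\to\infty$.

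If $\xi=0$ or $\eta=\infty$, then $y/x\to\infty$ and (B) holds. Otherwise, a finite limit of $\lambda$ gives (C). In the remaining case $|\lambda|\to\infty$, and $k=\eta/\xi$ and $\zeta=e^{i\theta}/\xi$ satisfy

$$
k+(\beta_i-k\beta_e)\zeta+\delta\zeta^2=0. \tag{S8}
$$

The sector test gives $k\ge\kappa_\infty$, so (B) holds. ∎

## Supplementary Note S.3: The critical width

**Proof of Theorem 2.** (a) For $x=y=0$, only case (A) of the Lemma could occur, and $H(0,0)=h>0$.

(b) We first locate $\rho_0$. If $\rho>1$, then $y/x\to\infty$ and $H\to-\infty$ as $x\to\infty$, so $\rho_0\le1$. If $\rho^2\le\min(1,\beta_i/\beta_e)$, then $y\le\rho^2x$ and $H\ge h$, so $\rho_0>0$. Under Eq. (4),

$$
H(x,y)\ge h+(\beta_i-\beta_e+\sqrt{2\delta})\,y>0\qquad\text{for }0\le y\le x, \tag{S9}
$$

so $\rho_0=1$. If Eq. (4) fails, then $H(x,x)<0$ for large $x$, and continuity in $\rho$ gives $\rho_0<1$.

Now fix a width ratio and a mode with $H<0$. The limiting quadratic in Eq. (S6) has a root in the interior of the sector. By Hurwitz's theorem, $\mathcal D$ has one too for large $K$. Hence $\limsup\rho_c\le\rho_0$.

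Conversely, suppose unstable modes exist along a sequence with $\rho\to\rho_1<\rho_0$. Since $\rho_1<1$, $x\to\infty$ implies $y/x\to0$, which excludes (B) and (C). In case (A), the limit point has $H(x,y)\le0$ and $x,y>0$. The function $H(x,\cdot)$ is concave and positive at zero, so $H(x,y')<0$ for every $y'>y$. This gives $\rho_0\le\rho_1$, a contradiction.

(c) All three cases of the Lemma have $x=O(J)$. So there is a constant $L$ such that modes with $x\ge LJ$ are stable for large $K$.

Enlarge $L$ if necessary and take $L\le x\le J/L$. By continuity, there is a real $\lambda>0$ with $Jw_{ee}\widehat A_e^K(\lambda)=2x$. The ratio $\widehat A_i^K/\widehat A_e^K$ is uniformly bounded on $[0,\infty)$, so at this $\lambda$

$$
\mathcal D=(-x+O(1))(y+O(x))+O(x^2).
$$

This is negative if $L$ is large, because $y/x\to\infty$ as $x\to\infty$. As $\lambda\to+\infty$, $\mathcal D\to xy+q^Kx+p^Ky>0$. The mode therefore has a positive eigenvalue.

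Since $\log(1+x)=2\pi^2\sigma_e^2|\mathbf n|^2$, the number of unstable lattice modes is $(1+o(1))\,\pi\log J/(2\pi^2\sigma_e^2)$. ∎

**Proof of Theorem 3.** Take any sequence of solutions of Eq. (5) with $X,Y>0$ and $\operatorname{Re}\lambda\ge0$, and multiply the equation by $|1+\lambda|$. The argument following Eq. (S7) shows that $X|1+\lambda|^{1/2}$ is bounded above and $Y|1+\lambda|^{1/2}$ is bounded away from zero. Hence $\kappa_->0$.

For $k>\kappa_\infty$, substitute $Y=kX$ and $\lambda=(X\zeta)^{-2}$ in Eq. (5), divide by $X^2$, and let $X\to0$. By Eq. (S4), the left side converges locally uniformly to that of Eq. (S8), which has a root in the interior of the sector. Hurwitz's theorem gives $\kappa_+\le k$. Thus $\kappa_-\le\kappa_+\le\kappa_\infty$.

For the upper bound, take a solution of Eq. (5) with $\operatorname{Re}\lambda>0$. Choose the mode and width ratio so that $x=JX$ and $y=JY$. Then

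$$
\rho=\left(\frac{\log(1+JY)}{\log(1+JX)}\right)^{1/2}=1+\frac{\log(Y/X)+o(1)}{\log K}.
$$

As a function of $\lambda$, $\mathcal D/J^2$ converges locally uniformly to the left side of Eq. (5). That function is not identically zero, since it tends to $XY$ at infinity. By Hurwitz's theorem, the mode is unstable for large $K$.

For the lower bound, suppose unstable modes exist along a sequence with $\rho\le1+c/\log K$, where $e^c<\kappa_-$. Then $\rho^2-1\le(c+o(1))/\log J$, and $y/x\sim(1+x)^{\rho^2-1}$ whenever $x,y\to\infty$. Each case of the Lemma gives a contradiction:

- In (A), the limit has $y\le x$, so $H>0$ by Eq. (S9).
- In (B), $x=O(J)$ gives $\lim y/x\le\max(1,e^c)<\kappa_\infty$.
- In (C), $Y/X\le e^c<\kappa_-$. ∎

## Supplementary Note S.4: Shared operating points

**Proof of Theorem 4.** Equal rates and variances imply equal mean inputs, so $\widehat A_e=\widehat A_i=\widehat A$. Also $\beta_e<\beta_i$, so Theorem 3 applies.

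By Eq. (S3), $\arg\widehat A$ is a bounded harmonic function, continuous on the closed half-plane. The supremum of its modulus therefore equals its boundary supremum $\Phi$. Equations (S3) and (S4) give $\pi/4\le\Phi<\pi$. By connectedness and conjugate symmetry, every angle in $(-\Phi,\Phi)$ is attained with $\operatorname{Re}\lambda>0$.

With $k=Y/X$ and $\zeta=\widehat A(\lambda)/X$, Eq. (5) reads

$$
k+(w_{ii}-kw_{ee})\zeta+D\zeta^2=0.
$$

Since $X>0$ is free, only the argument of a root matters. The function

$$
\gamma(k)=\frac{kw_{ee}-w_{ii}}{2\sqrt{kD}}
$$

increases from $-\infty$ to $\infty$. The roots are negative if $\gamma\le-1$, have arguments $\pm\arccos\gamma$ if $|\gamma|<1$, and are positive if $\gamma\ge1$.

So a solution with $\operatorname{Re}\lambda>0$ exists if $\gamma(k)>\cos\Phi$, and none with $\operatorname{Re}\lambda\ge0$ exists if $\gamma(k)<\cos\Phi$. Hence $\kappa_-=\kappa_+=\kappa$, where $\gamma(\kappa)=\cos\Phi$. Solving for $\kappa$ gives Eq. (6).

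(a) Choose $c>0$ with $e^c>\kappa$ and $\gamma(e^c)<1$. This is possible because $\gamma(1)<0$ and $\cos\Phi<1$. Suppose real eigenvalues $\lambda\ge0$ exist along a sequence with $\rho\le1+c/\log K$.

Equation (S9) excludes case (A), so $t\to\infty$ in the proof of the Lemma. As in the proof of Theorem 3, $k=\lim y/x\le e^c$, so $\xi$ and $\eta$ are positive and finite. Equation (S7) holds with $A_e=A_i>0$, so the quadratic above has a positive root. This requires $\gamma(k)\ge1$, a contradiction. Together with Theorem 2(a), this proves the claim for any $0<\epsilon<c-\log\kappa$.

(b) The Jacobian of the neural field is $(T-Id)/\tau$, where

$$
T=\big(J\widehat A^K(0)W+\widehat B^K(0)U\big)\operatorname{diag}(g_e,g_i).
$$

For large $K$, $\det T>0$ and

$$
\operatorname{tr}T=J\widehat A(0)\big((w_{ee}+o(1))g_e-(w_{ii}+o(1))g_i\big).
$$

A mode is thus stable if $\operatorname{tr}T<1$ and unstable if $\operatorname{tr}T>2$.

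Let $\rho\le1+c/\log K$ with $1<e^c<w_{ii}/w_{ee}$. A mode with $\operatorname{tr}T\ge1$ has $1/g_e=O(J)$. Then $g_e/g_i\le e^c+o(1)$, which gives $\operatorname{tr}T<0$, a contradiction. So all modes are stable.

If instead $\rho=1+c/\log K$ with $e^c>w_{ii}/w_{ee}$, the mode with $g_e=L/J$ has

$$
\operatorname{tr}T\to L\widehat A(0)(w_{ee}-w_{ii}e^{-c}),
$$

which exceeds $2$ for large $L$. This proves the formula for the neural field.

The constant $\kappa$ decreases strictly with $\Phi$. By the lower bound in Eq. (3), $\Phi>\pi/2$ holds exactly when $\arg\widehat A(i\omega)>\pi/2$ for some $\omega>0$.

By Eqs. (S3) and (S4), $\log\widehat A$ is analytic on the closed half-plane, real on $[0,\infty)$, and of logarithmic growth. Bode's gain–phase relation [14] therefore applies:

$$
\arg\widehat A(i\omega)=\frac{2\omega}{\pi}\int_0^\infty\frac{\log|\widehat A(i\omega')|-\log|\widehat A(i\omega)|}{\omega'^2-\omega^2}\,d\omega'.
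$$

If the gain is nonincreasing, the integrand is nonpositive, so the phase lies in $(-\arctan\omega,0]$. It tends to $-\pi/4$ at infinity, and hence $\Phi<\pi/2$.

(c) By sharpness in Theorem 1 at $\omega=1$, some operating point $(\mu,v)$ has $\Phi>2\pi/3$. Let $r$ be its rate, and choose

$$
W=\begin{bmatrix}1&-3\\1&-2\end{bmatrix},\qquad \vec f=\begin{bmatrix}2r\\ r\end{bmatrix},\qquad u_{ab}=\frac v{2r}.
$$

Equation (1) holds, $w_{ee}<w_{ii}$, and both populations converge to this operating point. Since $\gamma(1)=-1/2>\cos\Phi$, we have $\kappa<1$. ∎
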